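# Bivariate random coefficient INAR(1) processes based on the modified negative binomial operator: estimation at optimal rates without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bivariate random coefficient integer-valued autoregressive process of Fan and Wang (2024) for all values $m_1,m_2>0$ of its Beta prime parameters. Their least squares theorem requires stationarity and finite fourth moments, which forces $m_i<l-3$. Both requirements are removed. For a closed-form weighted estimator, strong consistency, the joint limit law and a chi-squared limit for Wald statistics are derived in every regime, for every parameter that can be estimated. The parameters $m_i$ are always estimated at rate $\sqrt n$. The covariance of the innovations is estimated at rate $\sqrt n$, $n^{1/4}$ or $\sqrt{\log n}$ when zero, one or two components are critical, and it cannot be estimated when a component is supercritical. Matching lower bounds are proved. Recurrence and transience are also determined in every dimension.

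## 1. Introduction

Thinning models for counts go back to the INAR(1) process of Al-Osh and Alzaid (1987). Zheng et al. (2007) made its coefficient random, and Pedeli and Karlis (2011) coupled two INAR(1) series through their innovations. Zhang et al. (2020) built a bivariate model on the operator
$$\alpha\diamond X=\sum_{k=1}^{X+1}G_k,\tag{1}$$
where the $G_k$ are independent geometric variables with mean $\alpha$. Fan and Wang (2024) gave the two coefficients Beta prime laws with parameters $(m_i,l+1)$, and called the result the BRCMNBINAR(1) process. They obtained a stationary solution under a condition equivalent to $m_i<l-1$. Their Theorems 3.1 and 3.2 give strong consistency and asymptotic normality of the conditional least squares (CLS) estimators of $m_i$, the innovation means $\mu_i$ and the innovation covariance $\phi$, provided that $EX_{i,t}^4<\infty$.

Each component is a branching process with immigration in a random environment. For such processes, Key (1987) proved convergence in the subcritical case, and Basrak and Kevei (2022) found the tail of the stationary law. In the critical one-dimensional case, Bauernschubert (2014) proved recurrence and Irons and Jordan (2026) proved null recurrence. Peigné and Woess (2021) classified the two-dimensional Lindley process, which is the queueing analogue of the logarithm of our process.

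Inference without stationarity has been developed for related univariate models. For real-valued random coefficient autoregressions, Berkes et al. (2009), Aue and Horváth (2011) and Horváth and Trapani (2021) showed that the mean coefficient can still be estimated at rate $\sqrt n$. For Galton–Watson processes with immigration, Wei and Winnicki (1990) introduced weights that depend on the state. Lu (2026) used regeneration to obtain mixed normal limits for their intercept estimator under null recurrence. We borrow the weighting and the use of regeneration from these works.

We determine, for all $m_1,m_2>0$, which of the five parameters can be estimated and at what rate. One estimator attains all the rates without knowledge of the regime. The main difficulty is the case of two critical components. Information on $\phi$ is then collected only when both counts are small, which happens of the order of $\log n$ times, and three different rates occur in one joint limit.

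Section 2 gives the return probabilities and the exact stationarity region. Section 3 shows that the fourth moment is necessary for the CLS estimator, and then states the main theorem and the lower bounds. Section 4 treats higher dimensions, and Section 5 concludes. All proofs are in the Appendix.

## 2. The BRCMNBINAR(1) process on the whole parameter space

The process $\mathbf X_t=(X_{1,t},X_{2,t})^T$ is defined by
$$X_{i,t}=B_{i,t}+Z_{i,t},\qquad B_{i,t}=\alpha_{i,t}\diamond X_{i,t-1},\qquad t\ge1,\tag{2}$$
under the following assumptions.

(i) The coefficient $\alpha_{i,t}$ has density $x^{m_i-1}(1+x)^{-m_i-l-1}/B(m_i,l+1)$ on $(0,\infty)$. Here $l>1$ is known and $m_i>0$ is arbitrary. The mean is $\alpha_i=m_i/l$ and the variance is $\sigma_{\alpha_i}^2=m_i(m_i+l)/((l-1)l^2)$.

(ii) Given $\alpha_{i,t}$, the operator acts as in (1). The coefficients, together with their counting series, are independent for different pairs $(i,t)$.

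(iii) The innovations $\mathbf Z_t$ are i.i.d. on $\mathbb N_0^2$ and independent of the variables in (ii). They have mass function $f$, generating function $g$ and finite means $\mu_i$.

(iv) The initial value $\mathbf X_0$ has any law and is independent of all these variables.

Given $X_{i,t-1}=x$, the mass function of $B_{i,t}$ is
$$b_{i,x}(k)=\binom{x+k}{k}\frac{B(m_i+k,\,x+l+2)}{B(m_i,\,l+1)}>0,\qquad k\ge0.\tag{3}$$
Hence the chain lives on $\mathbb S=\operatorname{supp}f+\mathbb N_0^2$ from time 1 on, and all transition probabilities within $\mathbb S$ are positive. Fix a coordinatewise minimal point $o$ of $\operatorname{supp}f$, and put $p_n=P_o(\mathbf X_n=o)$.

We have $E\log\alpha_{i,t}=\psi(m_i)-\psi(l+1)$, where $\psi$ is the digamma function. We therefore call component $i$ *subcritical*, *critical* or *supercritical* when $m_i<l+1$, $m_i=l+1$ or $m_i>l+1$. Let $\mathcal C$ be the set of critical components.

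**Proposition 2.1.** *Let $I$ be a set of components and let $0<q\le1$. Then*
$$E\prod_{i\in I}(1+X_{i,n})^{-q}\le E\prod_{i\in I}(1+B_{i,n})^{-q}\le Cn^{-|I\cap\mathcal C|/2}.$$
*If $I$ contains a supercritical component, the last bound can be replaced by $Ce^{-\delta n}$ with $\delta>0$. The constants depend on neither $f$ nor the law of $\mathbf X_0$.*

**Proposition 2.2.** *If no component is supercritical, there is $c\in(0,\infty)$ such that*
$$p_n\sim c\,n^{-|\mathcal C|/2}.\tag{4}$$
*The chain is positive recurrent, null recurrent or transient according as $\max(m_1,m_2)$ is smaller than, equal to or larger than $l+1$. In particular, a strictly stationary solution exists if and only if $m_1,m_2<l+1$. It is then ergodic and unique in law.*

**Remark 1.** The sufficiency of $m_1,m_2<l+1$ is in line with Key (1987). What we need for estimation is (4), which holds however the two innovations depend on each other.

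## 3. Parameter estimation

We observe $\mathbf X_0,\dots,\mathbf X_n$ and estimate $\boldsymbol\theta=(m_1,m_2,\mu_1,\mu_2,\phi)^T$, where $\phi=\operatorname{Cov}(Z_{1,t},Z_{2,t})$. Throughout this section we assume
$$E\big[(1+Z_{1,t})^2(1+Z_{2,t})^2\big]<\infty.\tag{5}$$
This condition concerns only the innovations, and it follows from the hypotheses of Fan and Wang (2024). Sums over $t$ run from 1 to $n$ unless stated otherwise.

### 3.1. Conditional least squares estimation

The estimator $\hat m_i^{CLS}$ is $l$ times the least squares slope of $X_{i,t}$ on $X_{i,t-1}$. Within the region $m_i<l-1$, its moment condition cannot be weakened.

**Theorem 3.1.** *Let $m_1,m_2<l-1$ and let the process be stationary. If $\sqrt n(\hat m_i^{CLS}-m_i)$ is bounded in probability, then $EX_{i,t}^4<\infty$. The latter implies $m_i<l-3$.*

For example, the data analysis of Fan and Wang (2024) uses $l=5$. Their limit theorem then requires $m_i<2$, whereas the process is stationary for $m_i<6$.

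### 3.2. Weighted conditional least squares estimation

Put $W_{i,t}=(1+X_{i,t-1})^{-1}$ and $Y_{i,t}=W_{i,t}X_{i,t}$, and define $\varepsilon_{i,t}$ by
$$Y_{i,t}=m_i/l+\mu_iW_{i,t}+\varepsilon_{i,t}.$$
Given the past, $\varepsilon_{i,t}$ has mean zero and $\varepsilon_{1,t}\varepsilon_{2,t}$ has mean $\phi W_{1,t}W_{2,t}$. Least squares in these regressions gives
$$\hat\mu_i=\frac{\sum_t(W_{i,t}-\bar W_i)Y_{i,t}}{\sum_t(W_{i,t}-\bar W_i)^2},\qquad \hat m_i=l(\bar Y_i-\hat\mu_i\bar W_i),\qquad \hat\phi=\frac{\sum_tW_{1,t}W_{2,t}\hat\varepsilon_{1,t}\hat\varepsilon_{2,t}}{\sum_tW_{1,t}^2W_{2,t}^2}.\tag{6}$$
Bars denote sample means, and $\hat\varepsilon_{i,t}=Y_{i,t}-\hat m_i/l-\hat\mu_iW_{i,t}$. Almost surely, the denominators are positive for all large $n$.

For the standard errors, write
$$\boldsymbol\omega_t=(1/l,\ 1/l,\ W_{1,t},\ W_{2,t},\ W_{1,t}W_{2,t})^T,$$
$$\mathbf e_t=(\varepsilon_{1,t},\ \varepsilon_{2,t},\ \varepsilon_{1,t},\ \varepsilon_{2,t},\ \varepsilon_{1,t}\varepsilon_{2,t}-\phi\,\omega_{5,t})^T.$$
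Let $\xi_{j,t}=\omega_{j,t}e_{j,t}$, and let $\hat\xi_{j,t}$ be the same quantity evaluated at $\hat{\boldsymbol\theta}$. Let $\mathbf G_n$ be the $5\times5$ matrix with entries $\sum_t\omega_{j,t}\omega_{k,t}$ when $j=k$ or $\{j,k\}$ is $\{1,3\}$ or $\{2,4\}$, and zero otherwise. Define
$$\hat{\boldsymbol\Omega}_n=\mathbf G_n^{-1}\Big(\sum_t\hat{\boldsymbol\xi}_t\hat{\boldsymbol\xi}_t^T\Big)\mathbf G_n^{-1}.$$

An observation is informative about $\theta_j$ when the components in $I_j$ are small, where
$$I_1=I_2=\emptyset,\qquad I_3=\{1\},\qquad I_4=\{2\},\qquad I_5=\{1,2\}.$$
Let $J$ be the set of those $j$ for which $I_j$ contains no supercritical component. It always contains 1 and 2. For $j\in J$ we call $\mathcal C_j=I_j\cap\mathcal C$ the *type* of $j$, and we set
$$d_{j,n}=n,\ \sqrt n,\ \log n\qquad\text{when}\qquad|\mathcal C_j|=0,\ 1,\ 2.$$
For $j\notin J$ we set $d_{j,n}=1$. The following theorem is our main result.

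**Theorem 3.2.** *Let $m_1,m_2>0$ and the law of $\mathbf X_0$ be arbitrary.*

*(i) For every $j\in J$, $\hat\theta_j\to\theta_j$ almost surely.*

*(ii) We have*
$$\Big(\sqrt{d_{j,n}}\,(\hat\theta_j-\theta_j)\Big)_{j\in J}\xrightarrow{L}\Big(U_j\big/\sqrt{L_{\mathcal C_j}}\Big)_{j\in J}.$$
*Here $L_\emptyset=1$, each $L_{\{i\}}$ is distributed as $|N(0,1)|$, $L_{\{1,2\}}$ is standard exponential, and these variables are independent. The vector $\mathbf U$ is centred normal with a positive definite covariance matrix $\boldsymbol\Omega$, given in the Appendix. We have $\Omega_{jk}=0$ if $\mathcal C_j\ne\mathcal C_k$, and $\Omega_{ii}=m_i(m_i+l)/(l-1)$ if $m_i\ge l+1$. After deletion of the coordinates that belong to critical $m_i$, the vector $\mathbf U$ is independent of the variables $L$.*

*(iii) For every nonempty $J'\subset J$,*
$$(\hat{\boldsymbol\theta}-\boldsymbol\theta)_{J'}^T\big[(\hat{\boldsymbol\Omega}_n)_{J'J'}\big]^{-1}(\hat{\boldsymbol\theta}-\boldsymbol\theta)_{J'}\xrightarrow{L}\chi^2_{|J'|}.$$

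Table 1 lists the rates. The word "none" means that no consistent estimator exists, as Theorem 3.3 will show.

**Table 1.** Optimal rates, up to exchange of the components.

| Component 1 | Component 2 | $m_1,m_2$ | $\mu_1$ | $\mu_2$ | $\phi$ |
|---|---|---|---|---|---|
| subcritical | subcritical | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| subcritical | critical | $\sqrt n$ | $\sqrt n$ | $n^{1/4}$ | $n^{1/4}$ |
| critical | critical | $\sqrt n$ | $n^{1/4}$ | $n^{1/4}$ | $\sqrt{\log n}$ |
| subcritical | supercritical | $\sqrt n$ | $\sqrt n$ | none | none |
| critical | supercritical | $\sqrt n$ | $n^{1/4}$ | none | none |
| supercritical | supercritical | $\sqrt n$ | none | none | none |

**Remark 2.** The first row gives joint asymptotic normality of all five estimators on the whole stationarity region, with no moment assumption on $\mathbf X_t$. In the third row, $\sqrt{\log n}\,(\hat\phi-\phi)$ converges to a multiple of Student's $t_2$ law, since $2L_{\{1,2\}}\sim\chi_2^2$. Part (iii) also gives a test of the boundary hypothesis $m_i=l+1$ with asymptotically exact level.

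### 3.3. Optimality of the rates

**Theorem 3.3.** *Fix a model satisfying (5) and an index $j\in\{1,\dots,5\}$. If $j=5$, assume that $f>0$ on $\{0,1\}^2$. There are $\delta>0$ and models $P^h$, $0\le h\le\delta$, satisfying (5), with the following properties. The model $P^0$ is the given one. Under $P^h$, the parameter $\theta_j$ is replaced by $\theta_j+h$, while the other four parameters and the initial law are unchanged. For every $n\ge3$ and every estimator $\tilde\theta$,*
$$\max_{h\in\{0,\ \delta/\sqrt{d_{j,n}}\}}P^h\Big(\sqrt{d_{j,n}}\,|\tilde\theta-\theta_j-h|\ge\delta/2\Big)\ge\frac14 .$$
*In particular, $\theta_j$ has no consistent estimator if $j\notin J$. If $f$ is bivariate Poisson, all the $P^h$ can be chosen with bivariate Poisson innovations.*

**Remark 3.** Thus knowing that the innovations are bivariate Poisson improves no rate in Table 1. The bound for $\phi$ is not claimed within families, such as the bivariate negative binomial, in which the marginal laws determine $\phi$.

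## 4. Multivariate extension

Definition (2) makes sense for $K$ components with an arbitrary innovation law on $\mathbb N_0^K$. Recurrence then depends on the number of critical components, as it depends on the dimension in Pólya's theorem.

**Proposition 4.1.** *Let $K\ge1$ and let the innovations have finite means. Then Proposition 2.1 and (4) remain true. The chain is positive recurrent if all components are subcritical. It is null recurrent if one or two are critical and the others are subcritical. In all other cases it is transient.*

Every pair of components is a BRCMNBINAR(1) process, so Theorem 3.2 applies to each pair that satisfies (5). With three critical components the chain is transient, and yet each innovation covariance is estimated at rate $\sqrt{\log n}$.

## 5. Conclusions

The CLS theory of the BRCMNBINAR(1) process is confined to $m_i<l-3$. The estimator (6) covers all $m_i>0$, attains the optimal rate for each estimable parameter, and has the same Wald calibration in every regime. Our limits hold at fixed parameter values, and the optimality concerns rates. Efficient constants and uniformity near $m_i=l+1$ are not addressed here.

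## Appendix

The constant $C$ may change from line to line. The $\sigma$-field $\mathcal F_t$ is generated by all variables of the model up to time $t$, and $E_t=E(\cdot\mid\mathcal F_t)$. Any subset of the components is again a chain of the form (2). We use three known facts.

**(F1)** (Kozlov 1976; see also Geiger and Kersting 2001.) Let $T_n$ be a centred nondegenerate random walk with $T_0=0$ and $Ee^{\delta|T_1|}<\infty$ for some $\delta>0$. Then, for $y\ge0$ and some $c_0>0$,
$$P\Big(\max_{k\le n}T_k\le y\Big)\le \frac{C(1+y)}{\sqrt n},\qquad E\Big[\Big(\sum_{k=0}^ne^{T_k}\Big)^{-1}\Big]\sim \frac{c_0}{\sqrt n}.$$
The expectation is the survival probability of a critical branching process in a random environment with geometric offspring.

**(F2)** (Feller 1971, Section XIII.5.) Let $a_n\ge0$ be monotone, $\gamma>0$ and $\ell$ slowly varying. Then $\sum a_ns^n\sim(1-s)^{-\gamma}\ell(1/(1-s))$ as $s\uparrow1$ if and only if $a_n\sim n^{\gamma-1}\ell(n)/\Gamma(\gamma)$.

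**(F3)** Consider an irreducible recurrent chain. Let $\tau$ be the return time to $o$, and let $N_n$ be the number of visits to $o$ at times $1,\dots,n$. Then $\nu(F)=E_o\sum_{t=0}^{\tau-1}F(\mathbf X_t)$ defines the unique invariant measure with mass 1 at $o$, and it charges every state. If $F$ is nonnegative or $\nu$-integrable, then $N_n^{-1}\sum_tF(\mathbf X_{t-1})\to\nu(F)$ almost surely. Decomposition at the last visit to $o$ gives, for $F\ge0$,
$$\sum_{n\ge0}s^nE_oF(\mathbf X_n)=\Big(\sum_{n\ge0}s^np_n\Big)\sum_{n\ge0}s^nE_o[F(\mathbf X_n);\tau>n].\tag{7}$$
The last sum increases to $\nu(F)$ as $s\uparrow1$.

### Proof of Proposition 2.1

We allow any number $K$ of components. Put
$$T_{i,n}=\sum_{k=1}^n\log\alpha_{i,k},\qquad R_{i,n}=\sum_{k=1}^ne^{T_{i,k}},\qquad Q_{i,n}=1+R_{i,n}.$$
For $u_i\in[0,1]$, let $s_{i,0}=1-u_i$ and $s_{i,k}=(1+\alpha_{i,k}(1-s_{i,k-1}))^{-1}$. Induction gives
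$$s_{i,k}=\frac{1+u_iR_{i,k-1}}{1+u_iR_{i,k}},\qquad k\ge1.$$

Fix $n$ and use the coefficient $\alpha_{i,k}$ at step $n+1-k$. This does not change the law of the process. Let $\mathcal A$ be generated by the coefficients. For a fixed coefficient $a$, the generating function of $a\diamond x$ is $(1+a(1-s))^{-x-1}$. Applying this $n$ times and telescoping $\prod_{k=1}^ns_{i,k}$, we obtain
$$E_x\Big[\prod_i(1-u_i)^{B_{i,n}}\Bigm|\mathcal A\Big]=\prod_i\frac{s_{i,n}^{x_i}}{1+u_iR_{i,n}}\ \prod_{k=1}^{n-1}g(\mathbf s_k).\tag{8}$$

Take $u_i=0$ for $i\notin I$ and integrate over the remaining $u_i$. We use the elementary inequality
$$|\log(a/b)|\le|a-b|/\sqrt{ab},\qquad a,b>0.\tag{9}$$
It gives
$$E_x\Big[\prod_{i\in I}(1+B_{i,n})^{-1}\Bigm|\mathcal A\Big]\le\prod_{i\in I}\frac{\log(1+R_{i,n})}{R_{i,n}}\le\prod_{i\in I}Q_{i,n}^{-1/2}.$$
By Jensen's inequality and independence, the expectation in the proposition is at most $\prod_{i\in I}EQ_{i,n}^{-q/2}$.

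If $i$ is critical and $a>0$, then (F1) gives
$$EQ_{i,n}^{-a}\le\int_0^\infty ae^{-ay}P\Big(\max_{k\le n}T_{i,k}\le y\Big)dy\le Cn^{-1/2}.\tag{10}$$
If $i$ is supercritical, then $E\alpha_{i,1}^{-\epsilon}<1$ for small $\epsilon\in(0,a]$, and $EQ_{i,n}^{-a}\le(E\alpha_{i,1}^{-\epsilon})^n$. For subcritical $i$ we use the bound 1. ∎

### Proof of Propositions 2.2 and 4.1

By minimality of $o$, we have $\mathbf X_n=o$ exactly when $\mathbf B_n=0$ and $\mathbf Z_n=o$. If some component is supercritical, Proposition 2.1 therefore gives $\sum p_n<\infty$, and the chain is transient. Assume from now on that no component is supercritical.

**Step 1: the order of $p_n$.** Take all $u_i=1$ in (8), so that $s_{i,k}=Q_{i,k-1}/Q_{i,k}$ for $k\ge1$. Choose $\rho\ge1$ larger than all $\mu_i$ and $o_i$. Jensen's inequality gives $g(\mathbf s)\ge\prod_is_i^{\rho}$. Put $\Phi_N=\prod_{k=1}^Ng(\mathbf s_k)\in[0,1]$. For $0\le N<n$ we obtain
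$$E\Big[\Phi_N\prod_iQ_{i,n}^{-1}\Big(\frac{Q_{i,N}}{Q_{i,n}}\Big)^{\rho}\Big]\le\frac{p_n}{f(o)}\le E\Big[\Phi_N\prod_iQ_{i,n}^{-1}\Big].\tag{11}$$

For subcritical $i$ we have $Q_{i,\infty}<\infty$ almost surely, so every negative moment of $Q_{i,n}$ has a positive limit. For critical $i$, choose $\lambda\in(0,1)$ with $\lambda/2+(1-\lambda)(1+\rho)=1$. Hölder's inequality gives
$$EQ_{i,n}^{-1}\le(EQ_{i,n}^{-1/2})^\lambda(EQ_{i,n}^{-1-\rho})^{1-\lambda}.$$
By (F1) and (10), $EQ_{i,n}^{-1-\rho}\ge C^{-1}n^{-1/2}$. Thus (11) with $N=0$ shows that $n^{|\mathcal C|/2}p_n$ is bounded away from zero and infinity.

**Step 2: a one-dimensional limit.** Put $h_{i,n}(u)=E(1+uR_{i,n})^{-1}$ for $0<u\le1$. Let $i$ be critical, and consider the one-dimensional chain with zero innovations, started at 0. By (8), $h_{i,n}(u)=E_0(1-u)^{X_n}$ for this chain. It is recurrent by (F1).

Since $m_i=l+1$, formula (3) shows that $b_{i,x}(k)/(m_i+x)$ is symmetric in $(x,k)$. The invariant measure is therefore $m_i/(m_i+x)$. As $h_{i,n}(u)$ decreases in $n$, (7), (F1) and (F2) give
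$$\frac{h_{i,n}(u)}{h_{i,n}(1)}\to H(u)=\sum_{x\ge0}\frac{m_i(1-u)^x}{m_i+x}.$$
Moreover,
$$H(u/2)-H(u)\le m_i\sum_{x\ge1}\frac{(1-u/2)^x-(1-u)^x}{x}=m_i\log2.\tag{12}$$

**Step 3: convergence.** Divide (11) by $\prod_ih_{i,n}(1)$. Write
$$Q_{i,n}=Q_{i,N}(1+v_iR'_{i,n-N}),\qquad v_i=e^{T_{i,N}}/Q_{i,N}\in(0,1],$$
where $R'$ is built from the coefficients after time $N$. The upper bound becomes
$$E\Big[\Phi_N\prod_i\frac{h_{i,n-N}(v_i)}{Q_{i,N}\,h_{i,n}(1)}\Big].$$
For fixed $N$, each factor converges as $n\to\infty$. The subcritical factors are bounded. Since $h_{i,n}(u)\le h_{i,n}(1)/u$, a critical factor is at most $C_Ne^{-T_{i,N}}$, which is integrable because $m_i>1$. So the upper bound converges.

The gap between the two normalised bounds is at most $\sum_i\epsilon_i(N,n)$, where
$$\epsilon_i(N,n)=E\big[Q_{i,n}^{-1}\{1-(Q_{i,N}/Q_{i,n})^\rho\}\big]\big/h_{i,n}(1).$$
For subcritical $i$, this is at most $CE[1-(Q_{i,N}/Q_{i,\infty})^\rho]$, which tends to 0 as $N\to\infty$. For critical $i$, we apply
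$$\frac{1-(1+y)^{-\rho}}{1+y}\le\frac{\rho y}{(1+y)^2}\le2\rho\Big(\frac1{1+y/2}-\frac1{1+y}\Big)$$
with $y=v_iR'_{i,n-N}$. The same domination and (12) give
$$\limsup_n\epsilon_i(N,n)\le2\rho\,m_i\log2\cdot EQ_{i,N}^{-1},$$
which also tends to 0 as $N\to\infty$.

Hence $p_n/\prod_ih_{i,n}(1)$ converges. With Step 1 and (F1), this proves (4). An irreducible aperiodic chain is recurrent exactly when $\sum p_n=\infty$, and positive recurrent exactly when $p_n\not\to0$. The remaining assertions follow. ∎

We record one consequence. If no component is supercritical, then Proposition 2.1, (4) and (7) give
$$\nu\Big(\prod_{i\in\mathcal C}(1+x_i)^{-q}\Big)<\infty,\qquad0<q\le1.\tag{13}$$

### Proof of Theorem 3.1

The argument follows the regenerative converse to the central limit theorem; compare Chen (1999). We work with component $i$ alone and drop its index. We have $E_xX_1^2=x^2E\alpha_t^2+O(1+x)$, and $E\alpha_t^2<1$ because $m<l-1$. Hence $EX^2<\infty$.

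Put $u_t=X_t-E_{t-1}X_t$ and $S_n=\sum_t(X_{t-1}-EX)u_t$. By the ergodic theorem,
$$\sqrt n(\hat m^{CLS}-m)=\frac{l\,S_n/\sqrt n+o_P(1)}{\operatorname{Var}X+o_P(1)}.$$
So $S_n/\sqrt n$ is tight. It is also tight under $P_o$, because $o$ has positive stationary mass.

Given $\epsilon<1/2$, choose $a$ such that $P_o(|S_k|>a\sqrt k)\le\epsilon$ for all $k$. Let $\sigma$ be the first visit to $o$ at which $|S_\sigma|>2a\sqrt n$. The Markov property gives
$$(1-\epsilon)P_o(\sigma\le n)\le P_o(|S_n|>a\sqrt n)\le\epsilon.$$
The $k$th return time $\sigma_k$ satisfies $\sigma_k/k\to E_o\tau$, so $S_{\sigma_k}/\sqrt k$ is tight. This is a normalised sum of i.i.d. copies of $S_\tau$. By the converse central limit theorem, $E_oS_\tau^2<\infty$.

Since $EX^2<\infty$, the sum $\sum_{t\le\tau}|S_t-S_{t-1}|$ is integrable. Thus the martingale $S_{t\wedge\tau}$ is closed by $S_\tau$, and
$$E_o\tau\cdot E[(X_0-EX)^2u_1^2]=\lim_tE_oS_{t\wedge\tau}^2\le E_oS_\tau^2<\infty.$$
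As $E(u_1^2\mid X_0)\ge\sigma_\alpha^2X_0^2$, we conclude that $EX^4<\infty$.

Finally, Jensen's inequality gives $EX^4\ge E\alpha_t^4\,E(X+1)^4$, so $E\alpha_t^4<1$. This moment is infinite for $l\le3$ and equals $\prod_{k=0}^3(m+k)/(l-k)$ otherwise. Hence $m<l-3$. ∎

### Three lemmas

The first lemma is a reflection argument in the manner of Skorokhod. Put $\Lambda_{i,n}=-\min_{0\le t\le n}T_{i,t}$.

**Lemma A.1.** *Consider a chain (2) in which component $i$ is critical and all other components, if any, are subcritical. There is $\kappa>0$ such that $\kappa N_n=\Lambda_{i,n}+o_P(\sqrt n)$.*

*Proof.* Let
$$\Delta_t=\log\frac{1+X_{i,t}}{\alpha_{i,t}(1+X_{i,t-1})}.$$
Suppose that $X_{i,0}=x$, and write $k=x+1$ and $\alpha=\alpha_{i,1}$. Since $E\alpha^{-1}<\infty$,
$$E\frac{(1+X_{i,1}-k\alpha)^2}{k\alpha}=E(1+\alpha)+\frac{E(1+Z_{i,1})^2\,E\alpha^{-1}}k\le C,$$
$$E\frac1{1+X_{i,1}}\le E\int_0^1(1+\alpha u)^{-k}du\le\frac Ck.$$
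By (9) and the Cauchy–Schwarz inequality, $E|\Delta_1|\le C(1+x)^{-1/2}$. So (13) gives $E_o\sum_{t\le\tau}|\Delta_t|<\infty$.

Put $\kappa=E_o\sum_{t\le\tau}\Delta_t$ and $A_n=\sum_{t\le n}\Delta_t$. The strong law over cycles gives $A_n/N_n\to\kappa$ almost surely. Since $EN_n=O(\sqrt n)$, it follows that $\max_{t\le n}|A_t-\kappa N_t|=o_P(\sqrt n)$. Therefore, uniformly in $t\le n$,
$$-T_{i,t}=\kappa N_t-\log(1+X_{i,t})+o_P(\sqrt n).$$
This gives $\Lambda_{i,n}\le\max(\kappa,0)N_n+o_P(\sqrt n)$. By Donsker's theorem $\Lambda_{i,n}/\sqrt n$ has a strictly positive limit in law, so $\kappa>0$. Taking for $t$ the last visit to $o$ up to time $n$ gives the reverse inequality. ∎

The second lemma is a limit of the type found by Darling and Kac (1957) and Chen (2000). We prove the joint form that we need.

**Lemma A.2.** *Let both components be critical, so that $p_n\sim c/n$. Let $S_n=\sum_t\chi(\mathbf X_{t-1},\mathbf X_t)$ be a martingale with conditional variances $v(\mathbf X_{t-1})$, where $\nu(v)<\infty$. Then*
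$$\Big(\frac{N_n}{c\log n},\frac{S_n}{\sqrt{\log n}}\Big)\xrightarrow{L}(L,\sqrt L\,U),$$
*where $L$ is standard exponential and independent of $U\sim N(0,c\,\nu(v))$.*

*Proof.* Put $q_n=P_o(\tau>n)$. Formula (7) with $F=1$ and (F2) give $q_n\sim1/(c\log n)$. Write $q=q_n$.

The path before the first visit to $o$ is negligible. For the subsequent cycles, let $\tau_k$ be the length, $\eta_k$ the increment of $S$, and $\eta_k^*$ the largest absolute partial increment. Then $E\eta_k=0$ and $E\eta_k^2=\nu(v)$. By Doob's inequality, $E\eta_k^{*2}<\infty$.

Let $\gamma=\min\{k:\tau_k>n\}$. Slow variation of $q_n$ gives
$$E\sum_{k<\gamma}\tau_k=q^{-1}\sum_{t=0}^{n-1}(q_t-q_n)=o(n).$$
So, with probability tending to one, time $n$ lies in cycle $\gamma$. That cycle is negligible, because
$$P(\sqrt q\,\eta_\gamma^*>\epsilon)\le q^{-1}P(\eta_1^*>\epsilon/\sqrt q)\to0.$$

For $z\ge0$ and real $\lambda$, summing a geometric series gives
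$$E\exp\Big(-zq(\gamma-1)+\mathrm i\lambda\sqrt q\sum_{k<\gamma}\eta_k\Big)=\frac q{1-e^{-zq}E[e^{\mathrm i\lambda\sqrt q\eta_1};\tau_1\le n]}.$$
By the Cauchy–Schwarz inequality,
$$\big|E[e^{\mathrm i\lambda\sqrt q\eta_1}-1;\tau_1>n]\big|\le|\lambda|\,q\,E[\eta_1^2;\tau_1>n]^{1/2}=o(q).$$
The denominator is therefore $q(1+z+\lambda^2\nu(v)/2)+o(q)$. The transform tends to $(1+z+\lambda^2\nu(v)/2)^{-1}$, which identifies the stated limit. ∎

The third lemma joins the different time scales. It adapts the exponential argument of Brown (1971). Let $\boldsymbol\zeta_t$ be i.i.d. centred square-integrable vectors, with $\boldsymbol\zeta_t$ measurable for $\mathcal F_t$ and independent of $\mathcal F_{t-1}$. Let $\beta_n$ be their linearly interpolated partial sum process on $[0,1]$, divided by $\sqrt n$, and let $\beta$ be its Brownian limit.

**Lemma A.3.** *Let $k_n=o(n)$, and let $\Xi_n$ be $\mathcal F_{k_n}$-measurable with $\Xi_n\xrightarrow{L}\Xi$. Let $\chi_{n,t}$, $k_n<t\le n$, be real martingale differences satisfying the conditional Lindeberg condition. Suppose that, for a continuous functional $F\ge0$,*
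$$\sum_{t>k_n}E_{t-1}\chi_{n,t}^2=F(\beta_n)+o_P(1),\qquad n^{-1/2}\sum_{t>k_n}|E_{t-1}\chi_{n,t}\boldsymbol\zeta_t|=o_P(1).$$
*Put $S_n=\sum_{t>k_n}\chi_{n,t}$. Then, with $\Xi$ and $\beta$ independent, and for every bounded continuous $\varphi$,*
$$E[\varphi(\Xi_n,\beta_n)e^{\mathrm iS_n}]\to E[\varphi(\Xi,\beta)e^{-F(\beta)/2}].$$

*Proof.* The first $k_n$ steps of $\beta_n$ are negligible, so $(\Xi_n,\beta_n)$ converges to an independent pair.

Fix $a>0$. Replace $\chi_{n,t}$ by zero from the first $t$ at which the cumulative conditional variance exceeds $a$. This rule is predictable. Call the new array $\chi_{n,t}^a$ and its sum $S_n^a$. By the Lindeberg condition, its total conditional variance is $F(\beta_n)\wedge a+o_P(1)$. Since $E(S_n^a)^2\le a$, the triple $(\Xi_n,\beta_n,S_n^a)$ is tight. Let $(\Xi,\beta,S^a)$ be a limit point.

For a deterministic step function $h$, put $y_t=\chi^a_{n,t}+n^{-1/2}h(t/n)^T\boldsymbol\zeta_t$ and $v_t=E_{t-1}y_t^2$, for $t>k_n$. Then $\sum v_t$ is bounded by a constant, and
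$$\sum v_t=F(\beta_n)\wedge a+\operatorname{Var}\Big(\int h^Td\beta\Big)+o_P(1).$$
For bounded continuous $\varphi_0$, telescoping gives
$$\Big|E\Big[\varphi_0(\Xi_n)\big(e^{\mathrm i\sum y_t+\frac12\sum v_t}-1\big)\Big]\Big|\le CE\sum\big|E_{t-1}e^{\mathrm iy_t}-e^{-v_t/2}\big|\le CE\sum\big\{E_{t-1}(y_t^2\wedge|y_t|^3)+v_t^2\big\}.$$
The last sum is bounded and tends to zero in probability, by the Lindeberg condition. Passing to the limit and using the independence of $\Xi$ and $\beta$, we find
$$E\Big[\varphi_0(\Xi)e^{\mathrm i\int h^Td\beta}\,e^{\mathrm iS^a+(F(\beta)\wedge a)/2}\Big]=E\Big[\varphi_0(\Xi)e^{\mathrm i\int h^Td\beta}\Big].$$

As $\varphi_0$ and $h$ are arbitrary, $E(e^{\mathrm iS^a}\mid\Xi,\beta)=e^{-(F(\beta)\wedge a)/2}$ for every limit point. This proves the assertion with $S_n^a$ and $F\wedge a$ in place of $S_n$ and $F$. Finally, $\limsup_nP(S_n\ne S_n^a)\le P(F(\beta)\ge a)$, and we let $a\to\infty$. ∎

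### Proof of Theorem 3.2

Put $\mathbf M_n=\sum_t\boldsymbol\xi_t$, $\boldsymbol\Gamma(\mathbf X_{t-1})=E_{t-1}\boldsymbol\xi_t\boldsymbol\xi_t^T$ and $\mathbf D_n=\operatorname{diag}(d_{j,n})$. A tilde denotes normalisation: $\tilde{\mathbf M}_n=\mathbf D_n^{-1/2}\mathbf M_n$, and $\tilde{\mathbf A}=\mathbf D_n^{-1/2}\mathbf A\mathbf D_n^{-1/2}$ for a matrix $\mathbf A$.

**Step 1: moment bounds.** Conditioning on the coefficients gives $E_{t-1}\mathbf e_t=0$ and
$$E_{t-1}\varepsilon_{i,t}^2=\sigma_{\alpha_i}^2+(\sigma_{\alpha_i}^2+\alpha_i^2+\alpha_i)W_{i,t}+\operatorname{Var}(Z_{i,t})W_{i,t}^2,\qquad E_{t-1}\varepsilon_{1,t}\varepsilon_{2,t}=\phi\,\omega_{5,t}.\tag{14}$$
Let $\bar G_i=W_{i,t}B_{i,t}$, the average of the counting variables. Then
$$|e_{j,t}|\le C(1+\bar G_1)(1+\bar G_2)(1+Z_{1,t})(1+Z_{2,t}).$$
Given $\mathbf X_{t-1}=x$, the variables $\bar G_1$, $\bar G_2$ and $\mathbf Z_t$ are independent. Also, $\bar G_i^2$ is at most an average of identically distributed variables, which are integrable because $l>1$. By (5), the conditional laws of $e_{j,t}^2$ are therefore uniformly integrable over $x$. In particular, $|\Gamma_{jk}(\mathbf X_{t-1})|\le C\omega_{j,t}\omega_{k,t}$.

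We have $\omega_{j,t}\omega_{k,t}\le\prod_{i\in I_j\cup I_k}W_{i,t}$. So Proposition 2.1 gives
$$\sum_tE\,\omega_{j,t}\omega_{k,t}=O\big(\sqrt{d_{j,n}d_{k,n}}\big).\tag{15}$$
Here $O$ can be replaced by $o$ if $j,k\in J$ have different types, or if exactly one of them lies in $J$. It follows that $\tilde{\mathbf M}_n=O_P(1)$, and that $\xi_{j,t}/\sqrt{d_{j,n}}$ satisfies the Lindeberg condition for $j\in J$.

**Step 2: the normalised matrices.** For the types that occur, define
$$L_{\emptyset,n}=1,\qquad L_{\{i\},n}=\frac{\Lambda_{i,n}}{\sqrt{n\operatorname{Var}\log\alpha_{i,1}}},\qquad L_{\{1,2\},n}=\frac{N_n}{c\log n},$$
where $N_n$ refers to the bivariate chain. Put $\mathbf L_n=\operatorname{diag}(L_{\mathcal C_j,n})_{j\in J}$ and $\boldsymbol\Gamma_n=\sum_t\boldsymbol\Gamma(\mathbf X_{t-1})$. We claim that
$$(\tilde{\boldsymbol\Gamma}_n)_{JJ}=\mathbf L_n\boldsymbol\Sigma+o_P(1),\qquad(\tilde{\mathbf G}_n)_{JJ}=\mathbf L_n\mathbf V+o_P(1),\tag{16}$$
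where $\boldsymbol\Sigma$ and $\mathbf V$ are deterministic, positive definite and block diagonal by type. Entries between different types vanish by (15). The blocks are obtained as follows.

- *Type $\{1,2\}$.* Apply (F3) and (13) to the bivariate chain.
- *Type $\{i\}$.* Use the bivariate chain if the other component is subcritical. Otherwise the block has the single index $i+2$, and we use component $i$ alone. The summands are $O(W_{i,t})$, so (F3), (13) and Lemma A.1 apply.
- *Type $\emptyset$.* If component $i$ is not subcritical, then $\bar W_i\to0$ in probability. By (14), row $i$ of $\boldsymbol\Sigma$ has the single nonzero entry $\Sigma_{ii}=\sigma_{\alpha_i}^2/l^2$. Likewise, row $i$ of $\mathbf V$ has the single nonzero entry $V_{ii}=1/l^2$. The other entries involve only subcritical components, and the ergodic theorem applies to their chain.

Apart from these explicit diagonal entries, each block is a positive multiple of an integral against an invariant measure with full support. To see that $\boldsymbol\Sigma$ is positive definite, suppose that $\boldsymbol\lambda^T\boldsymbol\Gamma(x)\boldsymbol\lambda=0$ for all $x\in\mathbb S$. Then
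$$(\lambda_1/l+\lambda_3W_{1,t})\varepsilon_{1,t}+(\lambda_2/l+\lambda_4W_{2,t})\varepsilon_{2,t}+\lambda_5\omega_{5,t}(\varepsilon_{1,t}\varepsilon_{2,t}-\phi\,\omega_{5,t})=0.$$
For fixed $x$, this is a polynomial in $\mathbf X_t$ that vanishes on $o+\mathbb N_0^2$. So its three coefficients are zero. Letting $x$ vary gives $\boldsymbol\lambda=0$. The matrix $\mathbf V$ is positive definite because each $W_{i,t}$ is a positive nonconstant function of the state. This proves (16).

**Step 3: the limit of $\tilde{\mathbf M}_n$.** Take $k_n=\lfloor n/\log n\rfloor$, and set
$$\boldsymbol\zeta_t=\big(\log\alpha_{i,t},\ (\alpha_{i,t}-\alpha_i)/l\big)_{i\in\mathcal C},\qquad J_0=\{j\in J\setminus\mathcal C:|\mathcal C_j|\le1\}.$$
We treat three groups of coordinates.

(a) Let $i\in\mathcal C$. The martingale difference $\varepsilon_{i,t}-(\alpha_{i,t}-\alpha_i)$ has conditional variance $O(W_{i,t})$. Hence $\tilde M_{i,n}$ is a coordinate of $\beta_n(1)$, up to $o_P(1)$. Also, $L_{\{i\},n}$ is a continuous functional of $\beta_n$, with limit law $|N(0,1)|$. The coordinates of $\beta$ that belong to different components are independent.

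(b) Suppose that both components are critical. By Proposition 2.1, both $E(N_n-N_{k_n})$ and $E(M_{5,n}-M_{5,k_n})^2$ are $O(\log\log n)$. So $(L_{\{1,2\},n},\tilde M_{5,n})$ differs by $o_P(1)$ from
$$\Xi_n=\big(N_{k_n}/(c\log n),\ M_{5,k_n}/\sqrt{\log n}\big).$$
The limit of $\Xi_n$ is given by Lemma A.2, with $c\,\nu(\Gamma_{55})=\Sigma_{55}$. In the other regimes we take $\Xi_n$ constant.

(c) For the indices in $J_0$, put $\chi_{n,t}=\sum_{j\in J_0}\lambda_j\xi_{j,t}/\sqrt{d_{j,n}}$. The times $t\le k_n$ are negligible, because $d_{j,k_n}=o(d_{j,n})$. The variance condition of Lemma A.3 holds by (16).

For the covariance condition, let $j\in J_0$ and $i\in\mathcal C$. If $i\notin I_j$, then $\xi_{j,t}$ involves only the other component, so it is conditionally independent of $\alpha_{i,t}$. If $i\in I_j$, its conditional covariance with the $i$th pair in $\boldsymbol\zeta_t$ is $O(W_{i,t})$. The sum over $t$ is then $O_P(\sqrt n)=o_P(\sqrt{nd_{j,n}})$.

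Applying Lemma A.3 for every $\boldsymbol\lambda$, we obtain
$$\big(\mathbf L_n,(\tilde{\mathbf M}_n)_J\big)\xrightarrow{L}(\mathbf L,\mathbf L^{1/2}\mathbf U'),\qquad\mathbf U'\sim N(0,\boldsymbol\Sigma),\tag{17}$$
where $\mathbf L=\operatorname{diag}(L_{\mathcal C_j})$ has the law stated in the theorem and is independent of $(U_j')_{j\in J\setminus\mathcal C}$.

**Step 4: proof of (i).** We use the martingale strong law in the following form. If the predictable variation of a martingale is at most $Ca_n$, with $a_n$ increasing, then the martingale is almost surely $o(a_n)$ on $\{a_\infty=\infty\}$ and converges on $\{a_\infty<\infty\}$.

Dropping the index $i$, we have $\bar\varepsilon\to0$ almost surely, and
$$\hat\mu-\mu=\frac{\sum W_t\varepsilon_t-\bar\varepsilon\sum W_t}{\sum W_t^2-\bar W\sum W_t},\qquad\frac{\hat m-m}l=\bar\varepsilon-(\hat\mu-\mu)\bar W.$$

Suppose that the component is not supercritical, and put $w(x)=1/(1+x)$. By (F3) and (13), almost surely,
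$$\sum W_t^2\to\infty,\qquad \frac{\sum W_t}{\sum W_t^2}\to\frac{\nu(w)}{\nu(w^2)},\qquad\bar W\to\frac{\nu(w)}{\nu(1)},$$
where $\nu(1)=\infty$ in the critical case. Since $\nu(w)^2<\nu(1)\nu(w^2)$, both estimators are strongly consistent.

If the component is supercritical, then $\sum_{t\ge1}W_t<\infty$ almost surely by Proposition 2.1. So $\hat\mu$ has a finite limit and $\bar W\to0$. Again $\hat m\to m$.

Now let $5\in J$. Put $\delta_{i,t}=\varepsilon_{i,t}-\hat\varepsilon_{i,t}=(\hat m_i-m_i)/l+(\hat\mu_i-\mu_i)W_{i,t}$. Then $\delta_n^*=\max_{i,\,t\le n}|\delta_{i,t}|\to0$ almost surely. We have
$$\hat\phi-\phi=\frac{M_{5,n}+r_n}{\sum\omega_{5,t}^2},\qquad r_n=\sum_t\omega_{5,t}(\delta_{1,t}\delta_{2,t}-\delta_{1,t}\varepsilon_{2,t}-\delta_{2,t}\varepsilon_{1,t}).\tag{18}$$
The last two terms of $r_n$ are combinations of the martingales $\sum\omega_{5,t}\varepsilon_{i,t}$ and $\sum\omega_{5,t}W_{3-i,t}\varepsilon_{i,t}$, with coefficients that tend to zero. These martingales and $M_{5,n}$ have predictable variation at most $C\sum\omega_{5,t}^2$. The first term of $r_n$ is at most $\delta_n^{*2}\sum\omega_{5,t}$ in absolute value.

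By (F3) and (13), $\sum\omega_{5,t}^2\to\infty$ and $\sum\omega_{5,t}=O(\sum\omega_{5,t}^2)$ almost surely. Hence $\hat\phi\to\phi$.

**Step 5: proof of (ii).** If $5\notin J$, we delete the fifth coordinate and the term $r_n$. This affects nothing else, because the fifth row of $\mathbf G_n$ vanishes off the diagonal. The normal equations read
$$\mathbf G_n(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf M_n+(0,0,0,0,r_n)^T.$$

For $j\notin J$, the diagonal entry $(\tilde{\mathbf G}_n)_{jj}$ is at least $\omega_{j,1}^2>0$, and the rest of its row is $o_P(1)$ by (15). With (16) and (17), this shows that $\tilde{\mathbf G}_n^{-1}=O_P(1)$. Its $JJ$ block is $(\mathbf L_n\mathbf V)^{-1}+o_P(1)$, and its entries between $J$ and the complement of $J$ are $o_P(1)$.

The sum $\sum_t\delta_{i,t}^2$ is the part of $\tilde{\mathbf M}_n^T\tilde{\mathbf G}_n^{-1}\tilde{\mathbf M}_n$ that belongs to the indices $\{i,i+2\}$. Hence
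$$\sum_t\delta_{i,t}^2=O_P(1).\tag{19}$$
If $5\in J$, the first term of $r_n$ in (18) is thus $O_P(1)$. The other two are $o_P(\sqrt{d_{5,n}})$, by Step 4 and (15). Therefore
$$\big(\mathbf D_n^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\big)_J=(\mathbf L_n\mathbf V)^{-1}(\tilde{\mathbf M}_n)_J+o_P(1).$$

Since $\mathbf L$ commutes with $\mathbf V$ and $\boldsymbol\Sigma$, (17) gives (ii) with
$$\mathbf U=\mathbf V^{-1}\mathbf U',\qquad\boldsymbol\Omega=\mathbf V^{-1}\boldsymbol\Sigma\mathbf V^{-1}.$$
The value of $\Omega_{ii}$ and the independence statement follow from (17) and the explicit rows found in Step 2.

**Step 6: proof of (iii).** For $j\le4$, (19) gives $\sum_t(\hat\xi_{j,t}-\xi_{j,t})^2=O_P(1)$. If $5\in J$, then
$$|\hat\xi_{5,t}-\xi_{5,t}|\le\omega_{5,t}\big\{\delta_n^*(|\varepsilon_{1,t}|+|\varepsilon_{2,t}|)+\delta_n^{*2}+|\hat\phi-\phi|\big\},$$
so the corresponding sum of squares is $o_P(d_{5,n})$.

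Next, let $j,k\in J$. We claim that
$$\sum_t\{\xi_{j,t}\xi_{k,t}-\Gamma_{jk}(\mathbf X_{t-1})\}=o_P\big(\sqrt{d_{j,n}d_{k,n}}\big).$$
Truncate $e_{j,t}e_{k,t}$ at a level $a$ and centre both parts conditionally. By (15), the bounded part has variance $O(a^2\sqrt{d_{j,n}d_{k,n}})$. By (15) and uniform integrability, the other part has $L^1$ norm at most $\epsilon(a)\sqrt{d_{j,n}d_{k,n}}$, where $\epsilon(a)\to0$ as $a\to\infty$. The claim follows.

By the Cauchy–Schwarz inequality, the normalised matrix $\sum_t\hat{\boldsymbol\xi}_t\hat{\boldsymbol\xi}_t^T$ is therefore $O_P(1)$, with $JJ$ block $\mathbf L_n\boldsymbol\Sigma+o_P(1)$. Combining this with Step 5 gives
$$\big(\mathbf D_n^{1/2}\hat{\boldsymbol\Omega}_n\mathbf D_n^{1/2}\big)_{JJ}=\mathbf L_n^{-1/2}\boldsymbol\Omega\mathbf L_n^{-1/2}+o_P(1).$$
The diagonal factors cancel in the Wald statistic. It converges to $\mathbf U_{J'}^T(\boldsymbol\Omega_{J'J'})^{-1}\mathbf U_{J'}$, which has the $\chi_{|J'|}^2$ law. ∎

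### Proof of Theorem 3.3

We use Le Cam's two-point method. Let $P_n^h$ be the law of the sample. It suffices to construct models such that, for all small $h$,
$$\|P_n^h-P_n^0\|_{TV}\le Ch\sqrt{d_{j,n}}.\tag{20}$$
Indeed, take $h=\delta/\sqrt{d_{j,n}}$ with $\delta$ so small that this distance is at most $1/2$. The events $|\tilde\theta-\theta_j|<h/2$ and $|\tilde\theta-\theta_j-h|<h/2$ are disjoint, so the two error probabilities sum to at least $1/2$.

By the Cauchy–Schwarz inequality, the total variation distance along a smooth path is at most half the integral of the square root of the Fisher information. We bound this information.

**The case $j\le2$.** Replace $m_j$ by $m_j+h$. The sample is obtained from $\alpha_{j,1},\dots,\alpha_{j,n}$ by a randomisation that does not depend on $h$. These coefficients have Fisher information $n\{\psi'(m_j+h)-\psi'(m_j+h+l+1)\}\le Cn$. This gives (20).

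**The case $j\ge3$.** Define the innovation law $f_h$ by its generating function:

- for $j=i+2$ with $i\in\{1,2\}$, take $g(\mathbf s)e^{h(s_i-1)}$;
- for $j=5$ and bivariate Poisson $f$, take $g(\mathbf s)e^{h(s_1-1)(s_2-1)}$;
- for $j=5$ otherwise, take $g(\mathbf s)+h(s_1-1)(s_2-1)$.

For small $h\ge0$ these are probability laws satisfying (5), and they change $\boldsymbol\theta$ as required. The first two preserve the bivariate Poisson family.

Let $\nabla_i$ be the difference operator that corresponds to multiplying a generating function by $s_i-1$, and put $\nabla=\prod_{i\in I_j}\nabla_i$. In every case $\partial_hf_h=\nabla\pi_h$ for a probability law $\pi_h\le Cf_h$. It is $f_h$ in the first two cases and the unit mass at $(0,0)$ in the third.

Write $b_x=b_{1,x_1}\otimes b_{2,x_2}$. The transition law from $x$ is $b_x*f_h$, and its derivative is $(\nabla b_x)*\pi_h$. By the Cauchy–Schwarz inequality,
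$$\big((\nabla b_x)*\pi_h\big)^2\le\Big(\frac{(\nabla b_x)^2}{b_x}*\pi_h\Big)(b_x*\pi_h)\le C\Big(\frac{(\nabla b_x)^2}{b_x}*\pi_h\Big)(b_x*f_h).$$
Hence the Fisher information of one transition from $x$ is at most
$$C\prod_{i\in I_j}\sum_{k\ge0}b_{i,x_i}(k)\Big(\frac{b_{i,x_i}(k-1)}{b_{i,x_i}(k)}-1\Big)^2,$$
where $b_{i,x_i}(-1)=0$. For $k\ge1$, (3) gives
$$\frac{b_{i,x_i}(k-1)}{b_{i,x_i}(k)}=\frac k{k+m_i-1}\Big(1+\frac{m_i+l+1}{x_i+k}\Big).$$
So the ratio differs from 1 by at most $C/(1+k)$, uniformly in $x_i\ge0$ and $k\ge0$. The information of one transition is thus at most $CE_x\prod_{i\in I_j}(1+B_{i,1})^{-1}$.

The derivative of each transition law sums to zero, so the scores are martingale differences and their informations add. Proposition 2.1 is uniform in the innovation law. The information of the sample is therefore at most
$$C\sum_tE^h\prod_{i\in I_j}(1+B_{i,t})^{-1}\le Cd_{j,n}.$$
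This proves (20). ∎
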